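# On Learning Overlapping Symmetric Concepts

Claude

*Autonomous unpublished manuscript*

## Abstract

An overlapping symmetric concept is given by $k$ subsets of the $n$ variables and a lookup table, of size $N$, that maps the numbers of 1's in these subsets to a label. Blum, Chalasani, and Jackson learned such concepts in polynomial time from membership and equivalence queries when the subsets are disjoint, and asked whether disjointness can be dropped. We show that it cannot if hypotheses must also be overlapping symmetric. On some targets with $n\le N$, every such learner needs either $2^{2^{\Omega((\log N)^{1/7})}}$ queries or hypotheses of that size. The bound uses no complexity assumption. It holds for randomized learners, and even when hypotheses may use arbitrarily weighted or modular sums. With automata as hypotheses, polynomial time suffices.

We also give a randomized learner with overlapping symmetric hypotheses that, given $k$ and $N$, runs in expected time $2^{2^{O(k\log k)}}\mathrm{poly}(n,N)$. For learners with such hypotheses, the first factor must be at least $2^{2^{\Omega(k^{1/4})}}$.

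## 1 Introduction

A multi-symmetric concept depends on an instance only through the number of 1's in each of several disjoint sets of variables. Blum, Chalasani, and Jackson [BCJ93] introduced these concepts and showed how to learn them exactly from membership and equivalence queries. Their algorithm runs in time polynomial in the number $n$ of variables and the size $N$ of the concept's lookup table. It is *proper*: its hypotheses have the same form as the target.

Their paper ends with a question about *overlapping symmetric* concepts, in which the sets may intersect. One can cut $k$ overlapping sets into the cells of their Venn diagram and run the same algorithm. However, a table with about $n^k$ entries may then grow to about $n^{2^k-1}$ entries. They asked whether some other algorithm runs in polynomial time.

The answer depends on the hypotheses allowed. An overlapping symmetric concept has a small finite automaton, so Angluin's algorithm [Ang87] learns it in polynomial time in terms of automata. The substantial question concerns proper learning. Here the Venn diagram method takes time at most
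$$2^{2^{(1+o(1))(\log N)^{1/2}}}\mathrm{poly}(n).$$
Our main result is that a bound of this shape is unavoidable. Every proper learner needs
$$2^{2^{\Omega((\log N)^{1/7})}}$$
queries, or hypotheses of that size, on some targets with $n\le N$. This exceeds every quasi-polynomial in $N$. The learner may be randomized and may use unlimited computation. It may also replace the counts in its hypotheses by a sum in any abelian group, paying only for the number of values that the sum takes.

On the positive side, we remove the exponent $2^k$ from the polynomial part of the running time. Given $k$ and $N$, a randomized proper learner runs in expected time $\varphi(k)\,\mathrm{poly}(n,N)$ with $\varphi(k)=2^{2^{O(k\log k)}}$. Our lower bound shows that any proper learner with a running time of this form has $\varphi(k)\ge 2^{2^{\Omega(k^{1/4})}}$.

We know of no earlier superpolynomial lower bound for this class. Our general method is that of certificates, due to Hellerstein, Pillaipakkamnatt, Raghavan, and Wilkins [HPRW96] and Hegedűs [Heg95]. It has given lower bounds for DNF formulas [HR05] and renamable Horn formulas [AFKS06], among other classes. The method calls for a concept that has no small representation but agrees with some small concept on every moderately large sample. Constructing such a concept is our main task.

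In the language of data streams, we construct a total function that has a small randomized linear sketch with extremely low error, but no small deterministic linear sketch. Kallaugher and Price [KP20] earlier separated streaming algorithms from linear sketches on Boolean inputs. Their example is a promise problem that is hard for randomized sketches as well, so it does not serve our purpose.

## 2 Definitions and Notation

Logarithms are to base 2. As in [BCJ93], $[t]$ denotes $\{0,\dots,t\}$. A *concept* is a Boolean function on the *instances* $x\in\{0,1\}^n$.

An *overlapping symmetric representation* of a concept $c$ consists of sets $S_1,\dots,S_k\subseteq\{1,\dots,n\}$ and a lookup table for a function $f$ with
$$c(x)=f\Big(\sum_{i\in S_1}x_i,\ \dots,\ \sum_{i\in S_k}x_i\Big).$$
Its *size* is the number $\prod_j(|S_j|+1)$ of table entries. We also write $c(x)=f(Ax)$, where $A$ is the $k\times n$ incidence matrix of the sets, and we speak of the size of $A$. An *atom* is a maximal set of variables having the same column in $A$. The class of these representations is $C_{over}$. Those with disjoint sets form the class $C_{multi}$ of [BCJ93].

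A concept has *additive size* at most $H$ if there are elements $a_1,\dots,a_n$ of an abelian group such that $\sum_i x_ia_i$ takes at most $H$ values on $\{0,1\}^n$ and determines the label of $x$. A concept with a $C_{over}$ representation of size $H$ has additive size at most $H$: take the columns of $A$ in $\mathbb Z^k$.

A *membership query* returns the target's label on a chosen instance. An *equivalence query* presents a hypothesis and returns either "yes" or an instance on which the hypothesis is wrong. A learner *identifies* the target if it outputs an equivalent hypothesis. It is *proper* if all its hypotheses, including the output, are in $C_{over}$. Writing a hypothesis takes time at least its size.

## 3 Learning Overlapping Symmetric Concepts

### 3.1 Consequences of Known Algorithms

We first record the two upper bounds against which the hardness result should be measured.

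**Theorem 1** *Using membership and equivalence queries, a target in $C_{over}$ of size at most $N$ can be identified*

*(a) in time $\mathrm{poly}(n,N)$ with deterministic finite automata as hypotheses, and*

*(b) properly, in time $2^{2^{(1+o(1))\sqrt{\log N}}}\mathrm{poly}(n)$.*

**Proof:** An automaton that stores its position and the $k$ counts accepts exactly the positive instances and has at most $(n+1)N+1$ states. Angluin's algorithm [Ang87] takes time polynomial in the number of states and the length of the longest counterexample. If a hypothesis accepts a string of length other than $n$, the learner can find a short such string itself. This gives (a).

For (b), let $a=\lceil\sqrt{\log N}\rceil$. At most $\log N$ of the sets are nonempty, and at most $a$ have $2^a$ or more elements. The smaller sets cover at most $2^a\log N$ variables. So the union of all the sets contains at most $2^a(1+\log N)$ atoms, each with fewer than $N$ elements. These atoms give a $C_{multi}$ representation of size at most $N^{2^a(1+\log N)}$. The algorithm of [BCJ93, Section 7] is polynomial in $n$ and this size. ■

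### 3.2 Concepts with Few Sets

Our algorithm uses two known tools. The first is the argument of Eisenbrand, Hunkenschröder, and Klein [EHK18] for finding short relations.

**Lemma 2** *Let $D=(2k+1)^k$. Every nonempty list of vectors in $\{-1,0,1\}^k$ with sum zero has a nonempty sublist of length at most $D$ with sum zero.*

**Proof:** By the Steinitz lemma [GS80], the list can be ordered so that every partial sum lies in $\{-k,\dots,k\}^k$. If the list is longer than $D$, two of the first $D+1$ partial sums coincide. ■

Such a sublist can be found by trying all $(D+1)^{3^k}$ choices of multiplicities.

The second tool is the procedure Split of [BCJ93, Lemma 11]. Its analysis uses only that the target is symmetric on each part of a partition of the variables, so it applies to atoms. Suppose $B$ is a union of atoms, and we know an instance whose label changes when a certain 1 and 0 inside $B$ are exchanged. Then Split divides $B$ into two nonempty unions of atoms, in polynomial time and with $O(n^3)$ membership queries.

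**Theorem 3** *There is a randomized proper learner that, given $k\ge2$ and $N$, identifies every target with at most $k$ sets and size at most $N$ in expected time $2^{2^{O(k\log k)}}\mathrm{poly}(n,N)$.*

**Proof:** Let $c$ be the target and $A^*$ its matrix, padded to $k$ rows. The learner keeps a partition of the variables into *blocks*, each a union of atoms. It starts with one block and never has more than $2^k$. Call a block *small* if it has fewer than $2^{k+1}D$ variables, and *large* otherwise.

A *candidate* is a 0-1 matrix with $k$ rows and size at most $2^{k^2}N$ whose columns are zero on small blocks and constant on each large block. There are at most $2^{k2^k}$ candidates. In one *round*, the learner does the following for each candidate $A$, ending the round early if a block is split.

1. Form a hypothesis whose sets are the rows of $A$ and a singleton for each variable in a small block. By dynamic programming, find one instance for each attainable table entry, and fill in that entry with a membership query. Make an equivalence query, and halt if the answer is "yes."

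2. The counterexample and the instance for its table entry form a pair $x,x'$ that agree on small blocks and satisfy $Ax=Ax'$ and $c(x)\ne c(x')$. Apply Lemma 2 repeatedly to the signed columns where they differ. This gives a walk from $x$ to $x'$ in which each step changes at most $D$ bits and preserves $Ax$. Use membership queries to find a step that changes the label, and rename its ends $x,x'$.

3. Choose a uniformly random permutation $\pi$ of the variables within each large block, and query $\pi x$ and $\pi x'$. If $c(\pi x)\neq c(x)$, walk from $x$ to $\pi x$ by exchanges within blocks, find an exchange that changes the label, and call Split. Otherwise do the same with $x'$ if $c(\pi x')\ne c(x')$.

The hypotheses have size at most $2^{k^2+2^{2k+1}D}N$, so a round takes time $2^{2^{O(k\log k)}}\mathrm{poly}(n,N)$.

To bound the number of rounds, choose a most frequent column of $A^*$ in each large block, and call the variables of the block that have this column *typical*. They make up at least a $2^{-k}$ fraction of the block. Let $A$ give this column to the whole block, and let it be zero on small blocks. Each row of $A$ has at most $2^k$ times as many 1's as the same row of $A^*$, so $A$ is a candidate.

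Suppose step 3 is reached for this $A$. With probability at least $2^{-(k+1)D}$, the permutation sends all the positions where $x$ and $x'$ differ to typical variables. In that case
$$A^*(\pi x-\pi x')=A(x-x')=0,$$
so $c(\pi x)=c(\pi x')$. Since $c(x)\neq c(x')$, Split is called.

Thus each round halts or splits a block with probability at least $2^{-(k+1)D}$. There are fewer than $2^k$ splits, so the expected number of rounds is at most $2^{k+(k+1)D}$. ■

## 4 Representation-Dependent Hardness

We construct a concept $g$ with two properties. It has very large additive size. Yet a certain random small concept in $C_{over}$ agrees with it on any fixed instance, except with tiny probability.

The concept $g$ reads an address and evaluates a conjunction selected by that address. Most of the conjunction can be checked exactly from a few counts. What remains is to check that a certain set of "locked" variables contains no 1. The counts reveal the number of 1's in this set modulo a large number $M$, and after random sampling that is almost always enough. On the other hand, an interpolation identity will show that no small sum can make this check on every instance.

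Fix an integer $u\ge 6$ and put
$$d=2^u,\qquad H=2^d,\qquad M=2^{3u},\qquad \ell=5u,\qquad m=2\ell,\qquad L=6u+1.$$
All implied constants are absolute.

### 4.1 Free and Locked Vectors

Write a vector $h\in\mathbb Z^m$ as two strings of digits, $h=(y_0,\dots,y_{\ell-1},z_0,\dots,z_{\ell-1})$, and define
$$Y(h)=\sum_j(-2)^jy_j,\qquad Z(h)=\sum_j(-2)^jz_j,\qquad P(h)=Y(h)\big(Y(h)-1\big)-MZ(h).$$
If $P(h)=0$, then the prime power $M$ divides $Y(h)(Y(h)-1)$. Hence $Y(h)$ is congruent to 0 or 1 modulo $M$.

**Definition 4** *A vector $h$ with $P(h)=0$ is* free *if $Y(h)\equiv1\pmod M$, and* locked *if $Y(h)\equiv0\pmod M$.*

The zero vector is locked. Modulo $M$, a linear function tells it apart from all the free vectors. Over the integers, even polynomials of degree $u$ in every digit cannot do so.

**Lemma 5** *There is a function $\beta:[L]^m\to\mathbb Z$ with values of magnitude $2^{O(u^3)}$ such that*

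*(a) $\beta(0)\ne0$, and every other $h$ with $\beta(h)\ne0$ is free;*

*(b) $\sum_h\beta(h)p(h)=0$ for every real polynomial $p$ of degree at most $u$ in each variable.*

The proof is in the Appendix. It interpolates once along the parabola $Y(Y-1)=MZ$, and then over the different ways of writing a point of the parabola with digits in $[L]$.

### 4.2 Sites and Flats

We next transfer Lemma 5 to a space in which any point can play the role of the zero vector. This step is in the spirit of the pattern matrix method [She11].

A *site* is a string of length $mL$ over an alphabet of 256 letters. Let $X$ be the set of sites. Divide the positions into $m$ *groups* of $L$ positions. For sites $w$ and $s$, let $h(w,s)\in[L]^m$ list the number of positions in each group at which they differ. Thus $h(w,s)=0$ exactly when $s=w$.

A *flat* is a set of sites obtained by letting $u+1$ positions in a single group vary and fixing the letters in all other positions. The number of flats is
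$$m\binom L{u+1}\frac{|X|}{256^{u+1}}\ \le\ 10u\cdot2^{-2u-7}|X|\ <\ \frac{|X|}{d}.\tag{1}$$
For $h\in[L]^m$ put
$$\omega(h)=\prod_{j=1}^m(-1)^{h_j}\,h_j!\,(L-h_j)!,\qquad b(h)=\beta(h)\,\omega(h).$$
The function $b$ has the same support as $\beta$. Let $W=\max_h|b(h)|$, so that $2\le W\le 2^{O(u^3)}$.

**Lemma 6** *Let $\psi$ map $X$ into an abelian group, and suppose $\psi$ sums to zero on every flat. Then for every site $w$,*
$$\sum_{s\in X}b(h(w,s))\,\psi(s)=0.$$

**Proof:** For a set $U$ of positions, let $U_j$ be its part in group $j$. Let $\sigma(U)$ be the sum of $\psi$ over the sites that agree with $w$ outside $U$. If some $|U_j|>u$, these sites form a disjoint union of flats, and $\sigma(U)=0$.

By inclusion-exclusion, the sum of $\psi$ over the sites that differ from $w$ exactly on the set $T$ is $\sum_{U\subseteq T}(-1)^{|T|-|U|}\sigma(U)$. Add this over all $T$ having $h_j$ positions in group $j$ for each $j$. A given $U$ lies in $\prod_j\binom{L-|U_j|}{h_j-|U_j|}$ of these sets. Multiplying by $\omega(h)$ gives
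$$\omega(h)\sum_{s:\,h(w,s)=h}\psi(s)=\sum_U(-1)^{|U|}p_U(h)\,\sigma(U),$$
where
$$p_U(h)=\prod_{j=1}^m(L-|U_j|)!\;h_j(h_j-1)\cdots(h_j-|U_j|+1).$$
Now multiply by $\beta(h)$ and sum over $h$. If $\sigma(U)\ne0$, then $p_U$ has degree at most $u$ in each variable, so the integer $\sum_h\beta(h)p_U(h)$ is zero by Lemma 5. Every term on the right therefore vanishes. ■

### 4.3 A Concept with Large Additive Size

There are $8mL$ *address variables*, whose values spell a site $w$. Each site also has its own $r=2d^2W$ *data variables*. In all,
$$n=8mL+r|X|=2^{O(u^3)}.$$
Once the address $w$ is fixed, we call a site $s$ free or locked if $h(w,s)$ is.

**Definition 7** *An instance with address $w$ is positive for $g$ if and only if*

*(i) the data variables of $s$ are all 0 whenever $P(h(w,s))>0$, and all 1 whenever $P(h(w,s))<0$; and*

*(ii) the data variables of every locked site are all 0.*

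No condition is placed on the free sites.

**Lemma 8** *The additive size of $g$ is greater than $H$.*

**Proof:** Suppose $g(x)$ is determined by a sum $\sum_ix_ia_i$ that takes at most $H=2^d$ values. By the *sum of a set* $V$ of variables we mean $\sum_{i\in V}a_i$. This is always one of those $H$ values.

We first find many interchangeable sets of variables at each site, using sunflowers as Erdős and Sárközy [ES92] did for subset sums. The data variables of a site $s$ have at least $(r/d)^d=(2dW)^d$ subsets of size $d$. So at least $(dW)^d>d!\,(W-1)^d$ of these subsets have the same sum. By the sunflower lemma [ER60], any family of more than $d!\,(W-1)^d$ sets of size $d$ contains $W$ sets whose pairwise intersections are all equal. Removing the common intersection leaves $W$ disjoint nonempty sets with a common sum $\alpha_s$. Call them the *petals* of $s$.

To each set $I\subseteq X$ associate the list of sums $\sum_{s\in I\cap\Phi}\alpha_s$, one for each flat $\Phi$. Each entry is the sum of a set of variables, namely one petal from each site of $I\cap\Phi$. By (1), there are fewer than $H^{|X|/d}=2^{|X|}$ possible lists. So two different sets $I,I'$ have the same list. Let $\lambda:X\to\{-1,0,1\}$ be the difference of their indicator functions. Then $\psi(s)=\lambda(s)\alpha_s$ sums to zero on every flat.

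Choose $w$ with $\lambda(w)\ne0$, and put $t_s=\lambda(s)\,b(h(w,s))$. Lemma 6 gives
$$\sum_s t_s\alpha_s=0.\tag{2}$$
We have $|t_s|\le W$ and $t_w\ne0$. Exchanging $I$ and $I'$ if necessary, assume $t_w>0$. For address $w$, the site $w$ is locked, and every other site with $t_s\ne0$ is free.

Define two instances $x,x'$ with address $w$. In both, set the variables at sites with $P(h(w,s))\ne0$ as condition (i) requires. In $x$, set $|t_s|$ petals to 1 at each site with $t_s<0$. In $x'$, set $t_s$ petals to 1 at each site with $t_s>0$. Set all remaining data variables to 0.

By (2), the two instances have the same sum. All the petals used in $x$ are at free sites, so $g(x)=1$. But $x'$ has a 1 at the locked site $w$, so $g(x')=0$. This is a contradiction. ■

### 4.4 Imitation by Small Concepts

The next proof uses sampling at geometrically decreasing rates, a standard device going back at least to [FM85, VV86].

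**Lemma 9** *There is a distribution on overlapping symmetric concepts $c$, each having $O(u^4)$ sets, such that $\Pr[c(x)\ne g(x)]\le H^{-4}$ for every instance $x$.*

**Proof:** Let $J=\lceil(\log n)/u\rceil=O(u^2)$. For $j\in[J]$, form a set $R_j$ by including each data variable independently with probability $d^{-j}$. Define $c$ as in Definition 7, with condition (ii) replaced by

(ii′) for every $j\in[J]$, the number of variables in $R_j$ that lie at locked sites and equal 1 is divisible by $M$.

We claim that $c(x)$ is determined by the numbers of 1's in the following sets:

- each address variable, as a singleton;
- for each two positions and two letters, the data variables whose site has those letters in those positions;
- for each $j\in[J]$, position, and letter, the variables of $R_j$ whose site has that letter in that position.

There are at most $8mL+(256mL)^2+256(J+1)mL=O(u^4)$ such sets.

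The singletons determine $w$. For fixed $w$, both $Y(h(w,s))$ and $Z(h(w,s))$ are sums of terms that each depend on one position of $s$. So $P(h(w,s))$ is a sum of terms that each depend on at most two positions. Write $s_i$ for the site of data variable $i$. The counts above then determine
$$E=\sum_iP(h(w,s_i))\,x_i\qquad\text{and}\qquad E_j=\sum_{i\in R_j}\big(1-Y(h(w,s_i))\big)\,x_i\quad(j\in[J]).$$
Condition (i) holds exactly when $E$ has its least possible value for the address $w$. When it holds, the contribution to $E_j$ from sites with $P\ne0$ depends only on $w$ and $R_j$, and can be subtracted. Among the remaining terms, the coefficient of $x_i$ is 0 modulo $M$ at free sites and 1 modulo $M$ at locked sites. So (ii′) can be decided as well, and the claim follows.

Now fix $x$. The concepts $c$ and $g$ can differ on $x$ only if (ii) fails and (ii′) holds. Suppose then that $x$ has $\nu\ge1$ ones at locked sites. If $\nu<M$, condition (ii′) fails for $j=0$. Otherwise choose $j\in[J]$ so that $\mu=\nu d^{-j}$ satisfies $4d\le\mu<4d^2$.

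For (ii′) to hold, $R_j$ must contain either none of these $\nu$ variables or at least $M$ of them. The first event has probability at most $e^{-\mu}\le2^{-5d}$. Since $M=d^3$ and $d\ge64$, the second has probability at most
$$\binom\nu Md^{-jM}\le\Big(\frac{e\mu}M\Big)^M\le2^{-M}\le2^{-5d}.$$
The total is at most $2^{-4d}=H^{-4}$. ■

### 4.5 The Lower Bound for Learning

**Theorem 10** *For every integer $u\ge6$ there are $n=2^{O(u^3)}$, $k=O(u^4)$, and $N=(n+1)^k=2^{O(u^7)}$ with the following property. Let $H=2^{2^u}$. For every randomized learner there are a target in $C_{over}$, with $n$ variables, at most $k$ sets, and size at most $N$, and a valid rule for choosing counterexamples, such that the learner has probability at most $H^{-2}$ of identifying the target using at most $H$ queries and only hypotheses of additive size at most $H$.*

**Proof:** Draw the target $c$ from the distribution of Lemma 9. By Lemma 8, for every hypothesis $\eta$ of additive size at most $H$ we can fix an instance $x_\eta$ with $\eta(x_\eta)\ne g(x_\eta)$. The rule is to return $x_\eta$ whenever it is a counterexample for the target, and otherwise to give any fixed valid answer.

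Fix the learner's random bits. Consider the run in which membership queries are answered according to $g$ and each equivalence query $\eta$ is answered with $x_\eta$. Stop this run if it is about to exceed either limit in the theorem. Collect its membership queries and the instances $x_\eta$ for its hypotheses, including the output if there is one. This is a set of at most $H+1$ instances, and it does not depend on $c$.

By Lemma 9, $c$ agrees with $g$ on this set except with probability at most $(H+1)H^{-4}\le H^{-2}$. When it agrees, the real run follows the run just described, and the learner does not identify $c$ within the limits. Averaging over the learner's random bits and then fixing $c$ proves the theorem. ■

**Corollary 11** *Consider a proper learner for $C_{over}$ that succeeds with probability at least $1/2$ on every target. It may be given the bounds $k$ and $N$.*

*(a) For every sufficiently large $N$, there is a target of size at most $N$ on $n\le N$ variables for which it needs $2^{2^{\Omega((\log N)^{1/7})}}$ queries or a hypothesis of that size.*

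*(b) If its expected running time is at most $\varphi(k)\,\mathrm{poly}(n,N)$, with $\varphi$ nondecreasing, then $\varphi(k)\ge2^{2^{\Omega(k^{1/4})}}$.*

**Proof:** For (a), apply Theorem 10 with $u$ a sufficiently small constant multiple of $(\log N)^{1/7}$.

For (b), take $u$ to be a sufficiently small constant multiple of $k^{1/4}$. A proper learner that halts within $H$ steps obeys both limits of Theorem 10. So on some target it runs for more than $H$ steps with probability at least $1/2-H^{-2}$. Hence $\varphi(k)\,2^{O(u^7)}\ge2^{2^u}/4$. ■

## 5 Further Research

The upper and lower bounds have the same form but different exponents. For $n\le N$, the double logarithm of the time needed for proper learning lies between $\Omega((\log N)^{1/7})$ and $(1+o(1))(\log N)^{1/2}$. For running times $\varphi(k)\,\mathrm{poly}(n,N)$, the best $\log\log\varphi(k)$ lies between $\Omega(k^{1/4})$ and $O(k\log k)$. We do not know the right exponent in either case.

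Our hard targets have a polylogarithmic number of sets and force a cost of $2^{2^{\Omega((\log n)^{1/3})}}$. Can targets with polylogarithmically many sets force a cost of $2^{n^{\Omega(1)}}$?

## Appendix

**Proof of Lemma 5:**

Let $p$ have degree at most $u$ in each variable. We express a nonzero multiple of $p(0)$ as an integer combination of the values of $p$ at free vectors in $[L]^m$. The coefficients will not depend on $p$.

*Interpolation along the parabola.* For real $t$, let $\gamma(t)$ be the vector with $y_0=1+Mt$, $z_0=t(1+Mt)$, and all other digits zero. Then $P(\gamma(t))=0$, so $\gamma(t)$ is free for every integer $t$. Also $\gamma(-1/M)=0$.

The polynomial $p(\gamma(t))$ has degree at most $3u$. Lagrange interpolation at the nodes $0,\dots,3u$, evaluated at $-1/M$, gives
$$M^{3u}(3u)!\;p(0)=\sum_{t=0}^{3u}\kappa_t\,p(\gamma(t)),\qquad \kappa_t=(-1)^t\binom{3u}t\prod_{t'\in[3u]\setminus\{t\}}(1+Mt').\tag{3}$$
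All the coefficients in (3) are integers of magnitude $2^{O(u^2)}$. It remains to replace each $\gamma(t)$ by vectors with digits in $[L]$.

*Small digits.* Consider the $2^\ell$ sums $\sum_{j<\ell}(-2)^jy_j$ with $y_j\in\{0,1\}$. They are distinct, as one sees from the lowest digit at which two strings differ. They lie between $-\sum_{j\text{ odd}}2^j$ and $\sum_{j\text{ even}}2^j$, and this interval contains exactly $2^\ell$ integers. So they include every integer from 0 to $2^{\ell-2}$.

Fix $t\in[3u]$. Both $1+Mt$ and $t(1+Mt)$ are nonnegative and at most $12u^2M$, which is at most $2^{\ell-2}$ because $u\ge6$. Hence some $v\in\{0,1\}^m$ has the same values of $Y$ and $Z$ as $\gamma(t)$.

A *carry vector* has a 2 in one digit, a 1 in the next higher digit of the same string, and zeros elsewhere. There are $m-2$ carry vectors $\rho_1,\dots,\rho_{m-2}$, and both $Y$ and $Z$ vanish on each of them. Put
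$$v(\xi)=v+\sum_j\xi_j\rho_j .$$
For $\xi\in[2u]^{m-2}$, the vector $v(\xi)$ is free, and its digits lie between 0 and $1+4u+2u=L$.

Moreover, $\gamma(t)=v(\xi^*)$ for an integer vector $\xi^*$ with all $|\xi^*_j|<2^\ell$. To see this, use the carry vectors to clear the digits of each string from the top down to digit 1. The first multiplier has magnitude at most 1, and each later one has magnitude at most one more than twice that of its predecessor. Since $Y$ and $Z$ do not change, the two digits that remain are those of $\gamma(t)$.

*Interpolation over the carries.* Each $\xi_j$ affects only two digits, so $p(v(\xi))$ has degree at most $2u$ in each $\xi_j$. Interpolating in every coordinate at the nodes $0,\dots,2u$ gives
$$p(\gamma(t))=\sum_{\xi\in[2u]^{m-2}}\ \prod_{j=1}^{m-2}\binom{\xi_j^*}{\xi_j}\binom{2u-\xi_j^*}{2u-\xi_j}\;p(v(\xi)).\tag{4}$$
Here $\binom ab=a(a-1)\cdots(a-b+1)/b!$, which is an integer for every integer $a$. The $j$th factor of the product has magnitude at most $(2^\ell+2u)^{2u}=2^{O(u^2)}$. There are $O(u)$ factors and $(2u+1)^{m-2}$ terms, so the magnitudes of the coefficients in (4) sum to $2^{O(u^3)}$.

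Substitute (4) into (3), move all terms to the left, and let $\beta(h)$ be the coefficient of $p(h)$. Every $v(\xi)$ that occurs is a free vector in $[L]^m$, and in particular is nonzero. Thus $\beta(0)=M^{3u}(3u)!\ne0$, and $\beta$ has all the stated properties. ■
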